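\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}

\title{LLE on high-dimensional input:\\ principal components or a random projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goldberg and Ritov argued that the locally linear embedding algorithm (LLE) tends to a linear projection of its input, and that small perturbations can change its output entirely. We prove both claims, and identify the projection, in a setting where the input dimension exceeds the number of neighbors and no point is reconstructed exactly. The input is sampled from a $d$-dimensional manifold in a Hilbert space, and the embedding belongs to a class that is dense among all smooth embeddings. With polylogarithmically many neighbors, LLE agrees with a weighted form of principal component analysis (PCA), up to an error smaller than every power of the sample size. The weight of a point is the inverse square of its reconstruction error. The limit changes character at dimension four. For $d\ge4$ it is a deterministic projection. For $d=2,3$ there is no deterministic limit: the closest pairs of the sample carry all the weight, and the output converges in distribution to a random projection, determined by a stable random measure of index $d/4$. A small regularization term turns the limit into ordinary PCA. Without regularization, moving $d+1$ points by about the square of the typical spacing steers the output to the projection defined by any $d+1$ prescribed points of the manifold.
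\end{abstract}

\section{Introduction}

Locally linear embedding \citep{LLE} is one of the basic methods of non-linear dimension reduction. It writes each of $N$ points in $\R^D$, as accurately as possible, as an affine combination of its $K$ nearest neighbors. It then looks for points in $\R^d$ that obey the same relations. The intention is that these local relations will unfold the $d$-dimensional manifold on which the data lie, which a linear method such as PCA cannot do.

\citet{GR} questioned whether this happens. They observed that the weights of LLE describe the high-dimensional shape of a neighborhood, and they drew two conclusions: the output tends to a linear projection of the input as $N\to\infty$, and it is highly sensitive to perturbations. They supported these conclusions by examples and by an informal argument, namely that the input coordinates have small reconstruction errors. Every smooth function has small reconstruction errors, however, so the argument does not determine the output. It also leaves open which projection should appear.

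In this paper we answer these questions in the regime $K<D$. This is the regime of image data, and the one in which LLE is customarily run without regularization. The face images analyzed by \citet{GR}, for example, have $K=12$, $N=698$ and $D=4096$. To keep the dimension large as $N$ and $K$ grow, we place the manifold in a Hilbert space. We work with a class of embeddings, which we call Markov embeddings, that approximates every smooth embedding.

We first prove that, on such input, LLE is not a local method at all. Once $K\gg\log^{d+1}N$, the choice of $K$ has a negligible effect, and LLE computes a weighted PCA of the whole data set. We then find the limit of the weights. For $d\ge4$ they obey a law of large numbers. For $d=2,3$ they concentrate on the few closest pairs of sample points, and the output remains random however large the sample is. Next we prove that a perturbation of size about $N^{-2/d}$ of only $d+1$ points controls the entire output. Finally, under uniform sampling, we remove the Markov assumption for a generic smooth embedding, at the price of passing to a subsequence.

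Other works have studied the projection phenomenon. \citet{WuHu} and \citet{Lin} showed that linear images of the input solve the LLE problem when all reconstruction errors are exactly zero, as is typical for $K>D$. In that case all normalized linear images are minimizers and none is singled out. For $K<D$, \citet{Lin} reported experiments in which small perturbations made the output unpredictable. The asymptotic analyses of \citet{THJ}, \citet{TJ}, \citet{WW18,WW23} and \citet{Malik} keep $D$ fixed while the number of neighbors grows. They describe the action of the weight matrix on a fixed smooth function by a differential operator, and \citet{Lyons} studies the spectrum of such an operator. We know of no earlier limit theorem for the output of LLE with $K<D$.

Our proofs use ideas from other areas. \citet{Ham} interpreted LLE as kernel PCA for a data-dependent kernel, and \citet{Lawrence} related its weights to the precision matrix of a Gaussian Markov random field. The formula for leave-one-out weights in terms of that matrix is classical in kriging \citep{Dubrule}. Exponential decay of spline Lagrange functions goes back to \citet{Matveev} and \citet{HNW}, and \citet{FHNWW} used it to localize these functions to polylogarithmically many quasi-uniform points. We adapt their method to random points and to regularization. The Poisson limit for close pairs is due to \citet{SB}, and our use of local Poisson approximation follows \citet{PY}.

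Section~\ref{sec:desc} describes the algorithm and the input. Section~\ref{sec:pca} explains the connection with PCA. The theorems are stated in Section~\ref{sec:theory} and proved in the Appendix.

\section{Description of LLE and of the input}\label{sec:desc}

Let $\Omega\subset\R^d$, $d\ge2$, be compact and convex, with non-empty interior. Let $z_1,\dots,z_N$ be independent draws from a distribution $P$ on $\Omega$ with a continuous, strictly positive density $p$. The input is $x_i=f(z_i)$, where $f$ maps $\Omega$ into a separable infinite-dimensional Hilbert space $\HH$. Since LLE uses only inner products, the input can equally be stored as an $N\times D$ matrix with $D=N$. We write $X:\HH\to\R^N$ for the map $(Xv)_i=\langle x_i,v\rangle$. A prime denotes the adjoint, $A^+$ is the pseudo-inverse of $A$, and $J=I-\one\one'/N$.

LLE first finds the $K$ nearest neighbors of each $x_i$, with ties broken by index. It then computes
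\begin{equation}\label{eq:phi}
\varphi_i=\min_{w_i}\Big\{\big\|x_i-\sum_jw_{ij}x_j\big\|^2+\delta\|w_i\|^2\Big\},
\end{equation}
where $w_i$ is supported on the neighbors and $\sum_jw_{ij}=1$. The regularization constant $\delta\ge0$ is the same for all $i$, and our main interest is in $\delta=0$. Let $W$ be the matrix of minimizing weights and let $M=(I-W)'(I-W)$. The output is the $N\times d$ matrix $Y$, with rows $y_i$, that minimizes $\operatorname{trace}(Y'MY)$ subject to $Y'\one=0$ and $Y'Y=NI$. If the kernel of $M$ consists of the constants, the columns of $Y$ are, up to rotation, the top $d$ eigenvectors of $M^+$.

We now describe the embeddings. Let $H^m$ be the Sobolev space of order $m$ on $\Omega$.

\begin{dfn}\label{def:markov}
Let $m$ be an integer with $\nu:=m-d/2>1$. For $u,\tilde u\in H^m$ let
\[
a(u,\tilde u)=\int_\Omega\sum_{1\le|\alpha|,|\beta|\le m}a_{\alpha\beta}(z)\,\partial^\alpha u\,\partial^\beta\tilde u\,dz,\qquad a(u)=a(u,u),
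\]
where the matrix $(a_{\alpha\beta}(z))$ is continuous, symmetric and positive definite on $\Omega$. The map $f$ is a \emph{Markov embedding of order $m$} if, for some such form, $v\mapsto\langle v,f(\cdot)\rangle$ is an isometry from $\HH$ onto $H^m$ modulo constants, equipped with the inner product $a$. The $a_{\alpha\beta}$ with $|\alpha|=|\beta|=m$ are its \emph{leading coefficients}.
\end{dfn}

The name reflects the fact that Gaussian fields with a local energy are Markov \citep{Pitt}. Every form $a$ gives an embedding: take as coordinates of $f$ an $a$-orthonormal basis of the functions of mean zero. We have
\[
\|f(z)-f(\tilde z)\|=\sup\{|u(z)-u(\tilde z)|:a(u)\le1\}.
\]
Since $H^m$ contains the linear functions and embeds in a H\"older space $C^{1,\gamma}$, the map $f$ is $C^1$ and bi-Lipschitz. Since $H^m$ interpolates arbitrary values, distinct points have affinely independent images. The weights in \eqref{eq:phi} are therefore unique, and $\varphi_i>0$, even for $\delta=0$.

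The definition places no restriction on the visible shape of the manifold.

\begin{lem}\label{lem:dense}
For every $k\ge1$, the $C^k$ Markov embeddings with constant leading coefficients are dense in $C^k(\Omega,\HH)$.
\end{lem}

The proof is in Appendix~\ref{ap:dense}. For instance, there are Markov embeddings arbitrarily close to the swissroll.

\section{LLE as a weighted PCA}\label{sec:pca}

It is instructive to begin with $K=N-1$, where LLE can be solved exactly. For any $K$, put
\[
G=XX'+\delta I,\qquad S=\sum_i(\varphi_i+\delta)^{-2},\qquad \pi_i=(\varphi_i+\delta)^{-2}/S .
\]
We regard $\pi$ both as a vector and as the probability measure $\sum_i\pi_i\eps_{z_i}$, where $\eps_z$ is the unit mass at $z$.

\begin{lem}\label{lem:full}
Suppose that the input is affinely independent and that $K=N-1$. Let $Q=(JGJ)^+$. Then $\varphi_i+\delta=1/Q_{ii}$, $(I-W)_{ij}=Q_{ij}/Q_{ii}$, and
\begin{equation}\label{eq:full}
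M^+=S\,JG\big(\diag(\pi)-\pi\pi'\big)GJ .
\end{equation}
\end{lem}

The proof is in Appendix~\ref{ap:full}. For a probability measure $\mu$ on $\Omega$, let $\Sigma_\mu$ be the covariance operator of $f(z)$ when $z\sim\mu$, and let $\Sigma=\Sigma_P$. For $\delta=0$ the right side of \eqref{eq:full} is $S\,JX\Sigma_\pi X'J$. Its top eigenvectors are the projections $JXv$, where $v$ is a top eigenvector of $\Sigma_\pi\widehat\Sigma$ and $\widehat\Sigma=X'JX/N$ is the sample covariance. This suggests the following definition.

\begin{dfn}\label{def:g}
Let $f$ be continuous, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma^{1/2}\Sigma_\mu\Sigma^{1/2}$. We say that $\mu$ \emph{has a gap} if $\lambda_d>\lambda_{d+1}$. In that case choose $v_1,\dots,v_d$ with $\Sigma_\mu\Sigma v_k=\lambda_kv_k$ and $\langle v_k,\Sigma v_l\rangle=1\{k=l\}$, and put
\[
g_\mu(z)=\Big(\big\langle v_k,\;f(z)-{\textstyle\int f\,dP}\big\rangle\Big)_{k=1}^d .
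\]
\end{dfn}

The map $g_\mu$ is defined up to an orthogonal transformation of $\R^d$. Up to such transformations it is continuous in $(f,\mu)$ wherever there is a gap, by the continuity of spectral projections. Here maps converge uniformly and measures converge weakly.

Two cases are worth noting. The map $g_P$ is ordinary PCA, with each component scaled to unit variance. If $\sigma$ is uniform on $d+1$ points with affinely independent images, then $\sigma$ has a gap, and $g_\sigma$ is the orthogonal projection onto the $d$-plane through these images, followed by normalization.

The following rough calculation indicates what to expect of $\pi$. The typical spacing of the sample is $N^{-1/d}$. A point has a neighbor within $\rho$ times this spacing with probability of order $\rho^d$. Its reconstruction error is then about $\rho^2$ times the typical one, so its weight is about $\rho^{-4}$ times the typical weight. The weights should thus have tail index $d/4$, and for $d<4$ their sum should be dominated by its largest terms.

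\section{Theoretical results}\label{sec:theory}

We let $K\le N-1$ and $\delta$ depend on $N$, and we use two assumptions.
\begin{enumerate}
\item[(A1)] $f$ is a Markov embedding of order $m$.
\item[(A2)] $K/\log^{d+1}N\to\infty$ and $\delta=o\big(N(K/N)^{2m/d}\log^{-2m}N\big)$.
\end{enumerate}
The first theorem says that small neighborhoods give the same result as $K=N-1$.

\begin{thm}\label{thm:pca}
Assume (A1) and (A2), and let $A>0$. With probability tending to one, $W$ is within $N^{-A}$ in operator norm of the weight matrix for $K=N-1$, the kernel of $M$ consists of the constants, and
\[
\Big\|\frac{M^+}{NS}-\frac1N\,JG\big(\diag(\pi)-\pi\pi'\big)GJ\Big\|\le N^{-A}.
\]
\end{thm}

The proof is in Appendix~\ref{ap:pca}.

For the main result we need a notion of convergence. For $g:\Omega\to\R^d$ let
\[
\dist(Y,g)=\min_{O\in O(d)}\max_i|y_i-Og(z_i)| .
\]
We say that \emph{the output converges to} a possibly random map $g$ if, for each $N$, the sample and $g$ can be coupled so that $\dist(Y,g)\to0$ in probability. This is convergence in distribution, and it is convergence in probability when $g$ is deterministic.

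In \eqref{eq:kappa} we define a positive continuous function $\kappa$ on $\Omega$. Its value at $z$ depends only on the leading coefficients at $z$, so it is constant when they are. Let $P_*$ be the probability measure with density proportional to
\[
\kappa(z)\,p(z)^{1+\nu\min(1,4/d)} .
\]
Let $\zeta_1,\zeta_2,\dots$ be independent draws from $P_*$, and let $\Gamma_1<\Gamma_2<\cdots$ be the points of an independent unit-rate Poisson process on $(0,\infty)$. Define
\begin{equation}\label{eq:mu}
\mu_*=\frac{\sum_k\Gamma_k^{-4/d}\,\eps_{\zeta_k}}{\sum_k\Gamma_k^{-4/d}}\quad\text{for }d=2,3,\qquad\qquad \mu_*=P_*\quad\text{for }d\ge4 .
\end{equation}
For $d=2,3$ this is a normalized stable random measure of index $d/4$.

\begin{thm}\label{thm:limit}
Assume (A1) and (A2).
\begin{enumerate}
\item[(a)] Let $\delta=0$ and $d\in\{2,3\}$. Then $\pi\to\mu_*$ in distribution, $\mu_*$ has a gap almost surely, and the output converges to $g_{\mu_*}$. This limit is not almost surely constant, even up to orthogonal transformations. Hence the output has no deterministic limit.
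\item[(b)] Let $\delta=0$ and $d\ge4$. Then $\pi\to P_*$ in probability. If $P_*$ has a gap, the output converges to $g_{P_*}$.
\item[(c)] Let $d\ge2$ and $\delta/(\log N/N)^{2\nu/d}\to\infty$. Then $\max_i|N\pi_i-1|\to0$ in probability. If $P$ has a gap, the output converges to ordinary PCA, $g_P$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{ap:limit}. In (b), uniform sampling and constant leading coefficients give $P_*=P$, so the limit is again ordinary PCA. The range of $\delta$ in (c) is non-empty for every $K$ that satisfies (A2).

The content of the theorem lies in the identification of the projection. For a Markov embedding the true coordinates $z$ are themselves affine functions of the input, so LLE could in principle return them. Instead it chooses its directions by variance. When $f$ is close to the swissroll, the continuity of $g_\mu$ shows that the limit in (a) is, with high probability, close to a linear image of the rolled-up surface in $\R^3$.

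We turn to sensitivity. \citet{GR} showed that a single weight vector can be unstable. The next theorem concerns the whole embedding.

\begin{thm}\label{thm:sens}
Assume (A1) and (A2), with $\delta=0$. Let $\sigma$ be uniform on any $d+1$ distinct points of $\Omega$, and let $\omega_N\to\infty$ arbitrarily slowly. One can move $d+1$ of the input points along the manifold, each by at most $\omega_NN^{-2/d}$, so that the resulting output satisfies $\dist(Y,g_\sigma)\to0$ in probability.
\end{thm}

The proof is in Appendix~\ref{ap:sens}. The theorem holds in every dimension $d\ge2$, including those in which the unperturbed output has a deterministic limit.

Under uniform sampling and with constant leading coefficients, the law of $\mu_*$ depends neither on $f$ nor on $m$. This allows us to go beyond Markov embeddings.

\begin{thm}\label{thm:generic}
Let $P$ be uniform, $\delta=0$ and $K/\log^{d+1}N\to\infty$. Define $\mu_*$ by \eqref{eq:mu} with $P_*=P$. For every $f$ in a dense $G_\delta$ subset of $C^\infty(\Omega,\HH)$, the output converges to $g_{\mu_*}$ along a subsequence of sample sizes. For these $f$, the output has no deterministic limit if $d\in\{2,3\}$, and its only possible limit is ordinary PCA if $d\ge4$.
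\end{thm}

The proof is in Appendix~\ref{ap:generic}. The theorem does not give the limit for a specified non-Markov embedding. Our results also leave out curves ($d=1$), a fixed number of neighbors, and regularization constants that vary from point to point.

\appendix
\section{Proofs}

The letters $c$ and $C$ denote positive constants that do not depend on $N$ and may change from line to line. We write $B(z,t)$ for an open ball, and $|u|_{k,U}^2=\sum_{|\alpha|=k}\int_U(\partial^\alpha u)^2$.

\subsection{Proof of Lemma~\ref{lem:dense}}\label{ap:dense}
\begin{proof}
Polynomial maps are dense in $C^k(\Omega,\HH)$. Since $\HH$ is infinite-dimensional, it suffices to approximate $f_0(z)=\sum_{|\alpha|<m}z^\alpha v_\alpha$, where $m>k+d/2$ and the $v_\alpha$ are linearly independent. Let $\HH_0$ be the span of the $v_\alpha$ with $\alpha\ne0$. Every polynomial $u$ of degree less than $m$ equals $\langle v,f_0\rangle$ plus a constant, for a unique $v\in\HH_0$. Put $q(u)=\|v\|^2$. Let $T_zu$ be the Taylor polynomial of $u$ of degree $m-1$ at $z$, and for $L>0$ define
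\[
a_L(u)=\frac1{|\Omega|}\int_\Omega q(T_zu)\,dz+L\,|u|_{m,\Omega}^2 .
\]
This form satisfies Definition~\ref{def:markov}, has constant leading coefficients, and equals $q$ on polynomials of degree less than $m$.

Among the functions of mean zero, let $\mathcal N$ be the $a_L$-orthogonal complement of these polynomials. It does not depend on $L$. It is closed and meets the polynomials only at zero, so $\|u\|_{H^m}\le C|u|_{m,\Omega}$ on $\mathcal N$. Take an $a_L$-orthonormal basis $(u_j)$ of $\mathcal N$ and an orthonormal basis $(e_j)$ of $\HH_0^\perp$. Then $f_L=f_0+\sum_ju_je_j$ is a Markov embedding with form $a_L$. Since $H^m$ embeds in some $C^{k,\gamma}$, the map $f_L$ is $C^k$, and for $|\alpha|\le k$,
\[
\|\partial^\alpha(f_L-f_0)(z)\|=\sup\{|\partial^\alpha u(z)|:u\in\mathcal N,\ a_L(u)\le1\}\le CL^{-1/2}.
\]
Now let $L\to\infty$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:full}}\label{ap:full}
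\begin{proof}
For any $K$, row $i$ of $I-W$ minimizes $b'Gb$ over the vectors $b\perp\one$ that have $b_i=1$ and are supported on $i$ and its neighbors. The minimum is $\varphi_i+\delta$. By affine independence, $JGJ$ is positive definite on $\one^\perp$. Let $b^i$ be column $i$ of $Q$ divided by $Q_{ii}$. For $b\perp\one$ we have $b'Gb^i=b_i/Q_{ii}$. Hence
\begin{equation}\label{eq:pyth}
b'Gb=1/Q_{ii}+(b-b^i)'G(b-b^i)\qquad\text{whenever }b\perp\one,\ b_i=1 .
\end{equation}
This gives the first two assertions. With $\Lambda=\diag(Q_{ii})$ we obtain $M=Q(J\Lambda^{-2}J)Q$. Direct multiplication shows that the inverse of $J\Lambda^{-2}J$ on $\one^\perp$ is
\[
\Lambda^2-\Lambda^2\one\one'\Lambda^2/S=S\big(\diag(\pi)-\pi\pi'\big),
\]
a symmetric matrix that annihilates $\one$. Inverting the three factors on $\one^\perp$ gives \eqref{eq:full}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pca}}\label{ap:pca}

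We need a sampling inequality of a familiar type \citep[compare][]{NWW}.

\begin{lem}\label{lem:samp}
Let $U\subset\R^d$ be a convex body, let $Z\subset U$ be finite, and let $0<\ell\le\operatorname{diam}U$. In this lemma all balls are intersected with $U$. There are $c_1\in(0,1)$ and $C$, depending only on $m$, $d$ and the ratio of the diameter of $U$ to its inradius, with the following property. If every ball $B(z,c_1\ell)$, $z\in U$, contains at least $n\ge1$ points of $Z$, then for $z\in U$ and $u\in H^m(U)$,
\[
\ell^du(z)^2+\sum_{k=0}^m\ell^{2k}|u|^2_{k,B(z,\ell)}\le C\ell^{2m}|u|^2_{m,B(z,2\ell)}+\frac{C\ell^d}{n}\sum_{\zeta\in Z\cap B(z,2\ell)}u(\zeta)^2 .
\]
\end{lem}
\begin{proof}
The sets $B(z,\ell)$ and $B(z,2\ell)$ are convex and contain a full Euclidean ball of radius $c\ell$. By the Bramble--Hilbert lemma \citep[Chapter~4]{BS}, there is a polynomial $T$ of degree less than $m$ such that, on $B(z,2\ell)$,
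\[
|u-T|_k\le C\ell^{m-k}|u|_m,\qquad \sup|u-T|\le C\ell^{\nu}|u|_m .
\]
Let $t$ be the maximum of $|T|$ on the closure of $B(z,\ell)$, attained at $z^*$. By the equivalence of norms on polynomials, $|\partial^\alpha T|\le Ct\ell^{-|\alpha|}$ on $B(z,2\ell)$. For small $c_1$ it follows that $|T|\ge t/2$ on $B(z^*,c_1\ell)$. Averaging over $n$ points of $Z$ in this ball gives $t^2\le 8n^{-1}\sum u(\zeta)^2+8\sup|u-T|^2$. The result follows on writing $u=T+(u-T)$.
\end{proof}

Fix $\tau\ge3$. Call the configuration $z_1,\dots,z_N$ \emph{regular} if $|z_i-z_j|\ge N^{-\tau}$ for $i\ne j$, and
\[
c_0Nt^d\le\#\{j:z_j\in B(z,t)\}\le C_0Nt^d\qquad\text{for }z\in\Omega,\quad C_0(\log N/N)^{1/d}\le t\le1 .
\]
For suitable $c_0$ and $C_0$ the sample is regular with probability tending to one. The separation follows from a union bound over pairs. The counts follow from Chernoff's inequality and a union bound over a grid of centers and dyadic radii. Put
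\[
r=(K/N)^{1/d},\qquad \ell=(C_0/c_1)(\log N/N)^{1/d}+(\delta/N)^{1/(2m)} .
\]
Assumption (A2) gives $r/(\ell\log N)\to\infty$, and in particular $\ell\to0$ and $\delta/N\to0$. Lemma~\ref{lem:samp} applies to a regular configuration, also after one point is removed, with $n\ge cN\ell^d$.

Call a choice of neighbors \emph{admissible} if $j\neq i$ is a neighbor of $i$ whenever $|z_j-z_i|\le c_*r$. We fix $c_*$ so small that, for large $N$ and every regular configuration, the $K$ nearest neighbors are admissible for $f$ and for all maps in some $C^1$ neighborhood of $f$. This is possible by the upper bound on the counts, because these maps are uniformly bi-Lipschitz.

\begin{proof}[Proof of Theorem~\ref{thm:pca}]
We prove the conclusions deterministically, for large $N$, for all regular configurations and all admissible choices of neighbors. A quantity is \emph{negligible} if it is uniformly $O(N^{-A})$ for every $A$. A superscript $\circ$ marks the quantities for $K=N-1$, so that $\pi_i^\circ$ is proportional to $Q_{ii}^2$.

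\emph{Step 1: splines.} Let $y\in\R^N$ and $b=Qy$. Since $JGb=Jy$, we may add a constant to $\langle X'b,f(\cdot)\rangle$ to obtain $u\in H^m$ with
\begin{equation}\label{eq:spline}
u(z_j)+\delta b_j=y_j\quad\text{for all }j,\qquad a(u,\tilde u)=\sum_jb_j\tilde u(z_j)\quad\text{for all }\tilde u\in H^m .
\end{equation}
The second identity uses Definition~\ref{def:markov} and $b\perp\one$. Taking $\tilde u=u$ gives $y'Qy=a(u)+\delta\|b\|^2$. If $\tilde u(z_j)=y_j$ for all $j$, then $y'Qy=a(u,\tilde u)$, and so
\begin{equation}\label{eq:var}
y'Qy\le a(\tilde u)
\end{equation}
by the Cauchy--Schwarz inequality. For $\delta=0$, equality holds at $\tilde u=u$.

Let $\psi_j$ be a smooth bump supported in $B(z_j,N^{-\tau}/2)$, with $\psi_j(z_j)=1$ and $a(\psi_j)\le N^C$. Taking $\tilde u=\sum y_j\psi_j$ shows that $\|Q\|\le N^C$. Also $\|G\|\le CN$, so $Q_{ii}\ge c/N$.

\emph{Step 2: decay.} Let $y$ be the $i$-th unit vector, so that $b_j=Q_{ij}$. Define $F(t)$ to be the part of $a(u)+\delta\|b\|^2$ that comes from the region $|z-z_i|\ge t$. It is non-negative and non-increasing, and $F(0)=Q_{ii}$.

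Let $t\ge2\ell$. Take a cutoff $0\le\eta\le1$ that vanishes on $B(z_i,t)$, equals one outside $B(z_i,t+\ell)$, and satisfies $|\partial^\alpha\eta|\le C\ell^{-|\alpha|}$. By \eqref{eq:spline}, $a(u,\eta u)+\delta\sum_j\eta(z_j)b_j^2=0$. Hence, with $U_t=\{z\in\Omega:t\le|z-z_i|\le t+\ell\}$,
\[
F(t+\ell)\le C\sum_{k=0}^m\ell^{2k-2m}|u|^2_{k,U_t}.
\]
Cover $U_t$ by balls of radius $\ell$ whose centers lie in $U_t$ and are $\ell$-separated. The doubled balls have bounded overlap and do not contain $z_i$. For $j\ne i$,
\begin{equation}\label{eq:nugget}
N^{-1}u(z_j)^2=N^{-1}\delta^2b_j^2\le\ell^{2m}\delta b_j^2 .
\end{equation}
Lemma~\ref{lem:samp} therefore gives
\[
F(t+3\ell)\le F(t+\ell)\le C\big(F(t-2\ell)-F(t+3\ell)\big).
\]
So $F$ drops by a factor $C/(C+1)$ over every interval of length $5\ell$, and $F(t)\le CQ_{ii}e^{-ct/\ell}$. Since $Q_{ij}=a(u,\psi_j)$,
\begin{equation}\label{eq:decay}
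|Q_{ij}|\le N^CF(|z_i-z_j|/2)^{1/2}\le N^Ce^{-c|z_i-z_j|/\ell}.
\end{equation}

\emph{Step 3: truncation.} By \eqref{eq:decay} and (A2), $Q_{ij}$ is negligible if $j\ne i$ is not a neighbor of $i$. Delete these entries from the vector $b^i$ of \eqref{eq:pyth}, and add their sum to the entry of one neighbor. The result is a competitor for row $i$ of $I-W$, and it differs negligibly from $b^i$. For the optimal row $b$, the last term of \eqref{eq:pyth} is therefore negligible. Thus $\varphi_i+\delta-1/Q_{ii}$ is negligible, and so is $\|b-b^i\|$, because $\|Q\|\le N^C$.

It follows that $W-W^\circ$, $S-S^\circ$, $\pi-\pi^\circ$ and $M-M^\circ$ are negligible. Both $M$ and $M^\circ$ annihilate $\one$, and by \eqref{eq:full} the inverse of $M^\circ$ on $\one^\perp$ has norm at most $N^C$. Hence $M$ is invertible on $\one^\perp$ and $M^+-(M^\circ)^+$ is negligible. Lemma~\ref{lem:full} completes the proof.
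\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}\label{ap:limit}

The proof has three parts. We first reduce the convergence of the output to that of $\pi^\circ$. We then find the limit of $\pi^\circ$, which is the main task. Finally we examine the random limit.

\begin{lem}\label{lem:out}
Assume (A1) and (A2). Consider a sequence of regular configurations, with admissible neighbors, whose empirical measures tend to $P$. Suppose that $\pi^\circ\to\mu$, where $\mu$ has a gap, and that either $\delta=0$ or $\max_i\pi_i^\circ\le2/N$. Then for large $N$ the $d$-th and $(d+1)$-th eigenvalues of $M^+$ are distinct, and $\dist(Y,g_\mu)\to0$.
\end{lem}
\begin{proof}
Write $M^+/(NS)=N^{-1}JX\Sigma_\pi X'J+R$, and let $\|\cdot\|_\infty$ denote the maximal absolute row sum. We claim that $\|R\|_\infty\to0$. For $\delta=0$, $R$ is negligible by Appendix~\ref{ap:pca}. Otherwise expand $G=XX'+\delta I$ and use $\|XX'\|_\infty\le CN$ and $\|\diag(\pi)-\pi\pi'\|_\infty\le C/N$. The terms that contain $\delta$ contribute $O(\delta/N)$. Since $R$ is symmetric, $\|R\|\to0$ as well.

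We have $\Sigma_\pi\to\Sigma_\mu$ and $\widehat\Sigma\to\Sigma$ in norm. The non-zero eigenvalues of $N^{-1}JX\Sigma_\pi X'J$ are those of $\widehat\Sigma^{1/2}\Sigma_\pi\widehat\Sigma^{1/2}$. Hence the $k$-th eigenvalue $\hat\lambda_k$ of $M^+/(NS)$ tends to $\lambda_k$.

For $k\le d$, let $y^k$ be corresponding orthogonal eigenvectors with $\|y^k\|^2=N$, and put $\hat v_k=\hat\lambda_k^{-1}\Sigma_\pi X'y^k/N$. The vectors $X'y^k/N$ lie in the closed convex hull of $\pm f(\Omega)$, which is compact. So the $\hat v_k$ stay in a compact set. The eigenvalue equation reads $y^k=JX\hat v_k+\hat\lambda_k^{-1}Ry^k$. It shows that $\|y^k\|_\infty\le C$, and then that $\|y^k-JX\hat v_k\|_\infty\to0$. Consequently
\[
\Sigma_\pi\widehat\Sigma\hat v_k-\hat\lambda_k\hat v_k\to0,\qquad\langle\hat v_k,\widehat\Sigma\hat v_l\rangle\to1\{k=l\}.
\]
Every limit point of $(\hat v_1,\dots,\hat v_d)$ thus satisfies Definition~\ref{def:g}, which proves the lemma.
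\end{proof}

In the next three lemmas we assume (A1) and take $\delta=0$. Put
\[
h=N^{-1/d},\quad q_i=h^{2\nu}Q_{ii},\quad\rho_{ij}=|z_i-z_j|/h,\quad\rho_i=\min_{j\ne i}\rho_{ij},\quad b_{ij}=\rho_{ij}^2\,q_i\,1\{\rho_{ij}=\rho_i\}.
\]
Use the coordinates $y=(z-z_i)/h$. By \eqref{eq:var}, $q_i$ is the minimum of the rescaled energy
\begin{equation}\label{eq:resc}
\int\sum_{\alpha,\beta}h^{2m-|\alpha|-|\beta|}a_{\alpha\beta}(z_i+hy)\,\partial^\alpha u\,\partial^\beta u\,dy
\end{equation}
over the functions that equal one at the origin and vanish at the other rescaled sample points. The first lemma shows that clusters of three or more points, even nearly collinear ones, do not produce a heavier tail than pairs do.

\begin{lem}\label{lem:tail}
Let $s=d+1/(4m)$. If $\rho_i\ge1$ then $q_i\le C$. If $\rho_{ij}<1$ then $\E(b_{ij}^{s/2}\mid z_i,z_j)\le C$. Consequently, for $0<t\le s$ and $0\le\rho<1$,
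\begin{equation}\label{eq:tail}
\E\big(q_i^{t/2}1\{\rho_i\ge\rho\}\mid z_i\big)\le C+C\int_\rho^1x^{d-1-t}\,dx .
\end{equation}
\end{lem}
\begin{proof}
Let $y_1,y_2,\dots$ be the other rescaled points, in order of increasing norm. Put $r_k=\min(|y_k|,1)$ and $R=r_{m+2}$. Let $\eta$ be a smooth bump supported in the open unit ball, with $\eta(0)=1$. Let $T$ be a polynomial of degree at most $m+1$ that equals one at the origin and vanishes at $y_1,\dots,y_{m+1}$. Then $\eta(y/R)T(y)$ is a competitor in \eqref{eq:resc}, and so
\[
q_i^{1/2}\le CR^{-\nu}\sup_{|y|\le R}|T(y)| .
\]

We make two choices of $T$. The first is the product of the factors $1-\langle y,y_k\rangle/|y_k|^2$, $k\le m+1$. Factor $k$ is bounded by $2R/r_k$ for $|y|\le R$. For the second choice, let $\gamma_k$ be the angle between $y_k$ and $y_1$. The line through $y_1$ and $y_2$ is at distance $|y_1||y_2|\sin\gamma_2/|y_1-y_2|\ge\frac12|y_1|\sin\gamma_2$ from the origin. We may therefore replace the first two factors by a single affine factor that vanishes on this line and is bounded by $3R/(r_1\sin\gamma_2)$. Since $R\le1$ and $m>\nu$, the two choices give
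\[
q_i^{1/2}\le\frac{C}{r_1r_2}\prod_{k=3}^{m+1}\frac1{r_k},\qquad\qquad q_i^{1/2}\le\frac{C}{r_1\sin\gamma_2}\prod_{k=3}^{m+1}\frac1{r_k}.
\]
If $|y_2|\ge1$, use the first bound. Otherwise take the geometric mean of the two bounds with weights $3/4$ and $1/4$, and use $r_2^{1/4}\le\prod_{k=2}^{m+1}r_k^{1/(4m)}$. In both cases
\[
r_1q_i^{1/2}\le C\prod_{k\ge2:\,|y_k|<1}|y_k|^{-1+1/(4m)}(\sin\gamma_k)^{-1/4}.
\]

This proves the first assertion. It also bounds $b_{ij}^{1/2}$ by a product over the sample points other than $z_i$ and $z_j$, with angles $\gamma$ measured from $z_j-z_i$. Given $z_i$ and $z_j$, these points are independent, with rescaled density at most $C/N$. Hence
\[
\E(b_{ij}^{s/2}\mid z_i,z_j)\le C\Big(1+\frac CN\int_{|y|<1}|y|^{-s(1-1/(4m))}(\sin\gamma)^{-s/4}\,dy\Big)^N .
\]
The integral is finite, because $s(1-1/(4m))<d$ and, as $d\ge2$, $s/4<d-1$. Finally, $q_i^{t/2}=\sum_j\rho_{ij}^{-t}b_{ij}^{t/2}$ almost surely, and integration over $z_j$ gives \eqref{eq:tail}.
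\end{proof}

We now define the local limits. Let $a_z(u)=\int_{\R^d}\sum_{|\alpha|=|\beta|=m}a_{\alpha\beta}(z)\partial^\alpha u\,\partial^\beta u\,dy$. For a locally finite set $\PP\subset\R^d\setminus\{0\}$ and a unit vector $\theta$, put
\begin{align*}
q_z(\PP)&=\inf\{a_z(u):u|_\PP=0,\ u(0)=1\},\\
b_{z,\theta}(\PP)&=\inf\{a_z(u):u|_\PP=0,\ u(0)=0,\ \partial_\theta u(0)=1\},
\end{align*}
where $u\in H^m(\R^d)$ has compact support.

\begin{lem}\label{lem:local}
Let $\zeta_1,\dots,\zeta_k$ be distinct interior points of $\Omega$, and let $\PP_1,\dots,\PP_k$ be independent Poisson processes on $\R^d$ with intensities $p(\zeta_l)$.
\begin{enumerate}
\item[(i)] Given $z_l=\zeta_l$ for $l\le k$, the vector $(q_l)_{l\le k}$ converges in distribution to $(q_{\zeta_l}(\PP_l))_{l\le k}$.
\item[(ii)] Condition in addition on $z_{k+l}=\zeta_l+ht_l\theta_l$, where the $\theta_l$ are fixed unit vectors and $0<t_l=t_l(N)\to0$. Then $(t_l^2q_l,\,t_l^2q_{k+l})_{l\le k}$ converges in distribution to $(b_l,b_l)_{l\le k}$, where $b_l=b_{\zeta_l,\theta_l}(\PP_l)$.
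\end{enumerate}
All these limits are almost surely positive.
\end{lem}
\begin{proof}
The remaining sample points, rescaled around $\zeta_1,\dots,\zeta_k$, converge jointly in distribution to $\PP_1,\dots,\PP_k$. By Skorokhod's theorem we may assume that they converge almost surely, point by point in each ball $B_R=B(0,R)$ of integer radius. We may then treat each $l$ separately, and we drop the index.

Consider (ii). Let $b_R^+$ be the infimum that defines $b=b_{\zeta,\theta}(\PP)$, restricted to $u\in H_0^m(B_R)$. Let $b_R^-$ be the infimum over all $u\in H^m(B_R)$, where only the energy and the constraints inside $B_R$ are counted. Then $b_R^-\le b\le b_R^+$.

By the Borel--Cantelli lemma, almost surely for all large $R$, every ball of radius $c_1\sqrt R/2$ centered in $\overline{B_R}$ meets $\PP\cap B_R$. Apply Lemma~\ref{lem:samp} with $U=\overline{B_R}$, $\ell=\sqrt R$ and $n=1$, and sum over a cover. This gives
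\begin{equation}\label{eq:zeros}
|u|_{j,B_R}\le CR^{(m-j)/2}|u|_{m,B_R},\qquad 0\le j\le m,
\end{equation}
for $u$ that vanishes on $\PP\cap B_R$. For fixed $R$ and large $N$, the same holds for $u$ that vanishes on the remaining rescaled sample points. In particular $b_R^->0$.

Let $0\le\eta\le1$ be a cutoff supported in $B_1$ and equal to one near the origin. If $u$ competes for $b_R^-$, then $\eta(\cdot/R)u$ competes for $b_R^+$. By \eqref{eq:zeros}, the terms of its $m$-th derivatives in which $\eta$ is differentiated have norm at most $CR^{-1/2}|u|_{m,B_R}$. Hence $b_R^+\le(1+CR^{-1/2})^2b_R^-$, and both $b_R^+$ and $b_R^-$ tend to $b$.

The number $t^2q_{k+l}$ is the minimum of \eqref{eq:resc}, centered at $\zeta$, under the constraints $u(0)=0$, $(u(t\theta)-u(0))/t=1$, and $u=0$ at the remaining points. After a change of sign, $t^2q_l$ is the same minimum with $u(0)=-t$ in place of $u(0)=0$. Fix a large $R$. Since $H^m(B_R)$ embeds in some $C^{1,\gamma}$, the finitely many constraint functionals in $B_R$ converge in dual norm to those that define $b_R^\pm$. The latter are linearly independent on $H_0^m(B_R)$. Moreover, the energy \eqref{eq:resc} on $B_R$ converges to the energy $a_\zeta$ on $B_R$, uniformly on bounded subsets of $H^m(B_R)$.

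The minimizer for $b_R^+$ can therefore be corrected by $o(1)$ in $H_0^m(B_R)$ so as to meet the constraints for finite $N$. Extending it by zero shows that the upper limit of either minimum is at most $b_R^+$. Conversely, the minimizers for finite $N$ are then bounded in $H^m(B_R)$, by \eqref{eq:zeros}, and every weak limit point competes for $b_R^-$. The integrand of \eqref{eq:resc} is non-negative, so by weak lower semicontinuity the lower limit is at least $b_R^-$. Letting $R\to\infty$ proves (ii). The proof of (i) is the same, with the single constraint $u(0)=1$ at the origin.
\end{proof}

With $\PP$ a Poisson process of unit intensity, define
\begin{equation}\label{eq:kappa}
\kappa(z)=\int_{|\theta|=1}\E\,b_{z,\theta}(\PP)^{d/2}\,d\theta\quad\text{for }d\le4,\qquad\quad\kappa(z)=\E\,q_z(\PP)^2\quad\text{for }d\ge5 .
\end{equation}
By scaling, changing the intensity to $p$ multiplies $q_z$ by $p^{2\nu/d}$ and $b_{z,\theta}$ by $p^{(2\nu-2)/d}$, in distribution. In the setting of Lemma~\ref{lem:local}(ii), the indicator in $b_{l,k+l}$ tends to one in probability. Lemmas~\ref{lem:tail} and~\ref{lem:local} and Fatou's lemma thus show that $0<\kappa<\infty$ at interior points. The ratio $a_{\tilde z}(u)/a_z(u)$ tends to one as $\tilde z\to z$, uniformly in $u$. So $\kappa$ is positive and continuous on all of $\Omega$.

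\begin{lem}\label{lem:weights}
The measure $\pi^\circ$ converges in distribution to $\mu_*$.
\end{lem}
\begin{proof}
The measure $\pi^\circ$ is the normalization of $\sum_iq_i^2\eps_{z_i}$. Let $\phi$ be a continuous function on $\Omega$. In this proof $q_z$ and $b_{z,\theta}$ refer to a Poisson process of intensity $p(z)$.

\emph{The case $d\ge5$.} Fix $L$. By Lemma~\ref{lem:local}(i) with $k=1,2$ and dominated convergence, the average $N^{-1}\sum_i\phi(z_i)\min(q_i^2,L)$ has mean tending to $\int\phi\,p\,\E\min(q_z^2,L)\,dz$ and variance tending to zero. By \eqref{eq:tail} with $t=9/2$ and $\rho=0$, the $q_i^2$ are uniformly integrable. Letting $L\to\infty$ gives
\[
\frac1N\sum_i\phi(z_i)q_i^2\to\int\phi\,\kappa\,p^{1+4\nu/d}\,dz\qquad\text{in probability}.
\]

\emph{The case $d=4$.} Let $\rho_-=(N\log N)^{-1/4}$ and $\rho_+=1/\log N$. The probability that some $\rho_i\le\rho_-$ is $O(N\rho_-^4)=o(1)$. By \eqref{eq:tail}, the points with $\rho_i\ge\rho_+$ contribute $O(N\log\log N)$ to the expectation of $\sum q_i^2$. For the other points consider
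\[
T_L=\frac1{N\log N}\sum_{i\ne j}\phi(z_i)\,\rho_{ij}^{-4}\,1\{\rho_-<\rho_{ij}<\rho_+\}\min(b_{ij}^2,L).
\]
Given $z_i=z$, the point $z_j=z+h\rho\theta$ has law $N^{-1}p(z+h\rho\theta)\rho^3\,d\rho\,d\theta$, and $\int_{\rho_-}^{\rho_+}d\rho/\rho\sim\frac14\log N$. Lemma~\ref{lem:local}(ii) allows arbitrary sequences $t_l\to0$, so its convergence is uniform over $t_l\le\rho_+$. By dominated convergence in $(z,\theta)$,
\[
\E T_L\to\frac14\int\phi\,p^2\int_{|\theta|=1}\E\min(b_{z,\theta}^2,L)\,d\theta\,dz .
\]
In $\E T_L^2$, the terms with four distinct indices tend to the square of this limit, by the same lemma with $k=2$. Before division by $(N\log N)^2$, the terms with three distinct indices contribute $O(N\log^2N)$, and those with two contribute $O(N\rho_-^{-4})=O(N^2\log N)$. Hence the variance of $T_L$ tends to zero. By Lemma~\ref{lem:tail}, removing the truncation at $L$ changes $T_L$ by at most $CL^{1-s/4}$ in mean, and $s>4$. Therefore
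\[
\frac1{N\log N}\sum_i\phi(z_i)q_i^2\to\frac14\int\phi\,\kappa\,p^{1+\nu}\,dz\qquad\text{in probability}.
\]

\emph{The case $d=2,3$.} Put $y_{ij}=N^{2/d}(z_j-z_i)$, so that $N^{-4/d}q_i^2=|y_{ij}|^{-4}(\rho_{ij}^2q_i)^2$. Fix $L$, and consider the point process formed by
\begin{equation}\label{eq:pairs}
\big(z_i,\ y_{ij},\ \rho_{ij}^2q_i,\ \rho_{ij}^2q_j\big),\qquad i<j,\quad|y_{ij}|\le L .
\end{equation}
Let $\Lambda$ be the measure $\frac12p(z)^2\,dz\,dy$ on $\Omega\times\{|y|\le L\}$, with marks $(b,b)$ attached, where $b$ has the law of $b_{z,y/|y|}$. We claim that \eqref{eq:pairs} converges to the Poisson process with intensity $\Lambda$.

Let $V$ be a continuity set of $\Lambda$. The $k$-th factorial moment of the number of points in $V$ is a sum over $k$-tuples of distinct pairs. There are $(1+o(1))(N^2/2)^k$ tuples of disjoint pairs, and each substitution $z_j=z_i+N^{-2/d}y$ produces a factor $N^{-2}$. By Lemma~\ref{lem:local}(ii) and dominated convergence, these tuples contribute $\Lambda(V)^k+o(1)$. For any other tuple, the graph formed by the pairs has a component with $n\ge3$ vertices. A component with $n$ vertices contributes a factor $O(N^nN^{-2(n-1)})$, so these tuples contribute $o(1)$. The counts are therefore asymptotically Poisson, with converging means. As $\Lambda$ has no atoms, the claim follows from Kallenberg's criterion \citep[Proposition~3.22]{Resnick}.

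With probability tending to one the pairs in \eqref{eq:pairs} are disjoint. Hence
\[
N^{-4/d}\sum_iq_i^2\,1\{\rho_i\le Lh\}\,\eps_{z_i}\ \to\ \xi_L:=\sum2|y|^{-4}b^2\,\eps_z
\]
in distribution, where the last sum is over the Poisson points. Since $s/4<1$, subadditivity and \eqref{eq:tail} give
\[
\E\Big(N^{-4/d}\sum_iq_i^2\,1\{\rho_i>Lh\}\Big)^{s/4}\le CN^{1-s/d}\big(1+(Lh)^{d-s}\big)=o(1)+CL^{d-s}.
\]
As $s>d$, we may let $L\to\infty$. Thus $N^{-4/d}\sum_iq_i^2\eps_{z_i}$ converges in distribution to $\xi=\lim_L\xi_L$.

The locations and masses of the atoms of $\xi$ form a Poisson process. The expected number of atoms in $dz$ with mass greater than $t$ is
\[
\tfrac12p(z)^2\,\E\operatorname{vol}\{y:|y|^4<2b_{z,y/|y|}^2/t\}\,dz=\frac1{2d}\Big(\frac2t\Big)^{d/4}\kappa(z)\,p(z)^{1+\nu}\,dz .
\]
So $\xi$ has the law of a constant multiple of $\sum_k\Gamma_k^{-4/d}\eps_{\zeta_k}$. Its total mass is almost surely positive and finite, and normalization gives $\mu_*$.
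\end{proof}

The next lemma does not require (A1). Its first part adapts a rank-one perturbation argument familiar from random Schr\"odinger operators \citep[compare][]{Simon}.

\begin{lem}\label{lem:gap}
Let $d\in\{2,3\}$. Let $f$ be continuous, and suppose that $f(\Omega)$ lies in no affine $d$-plane. Let $\mu_*$ be given by \eqref{eq:mu}, where $P_*$ has support $\Omega$. Then $\mu_*$ has a gap almost surely, and $g_{\mu_*}$ is not almost surely constant up to orthogonal transformations.
\end{lem}
\begin{proof}
For a finite measure $\xi$ of total mass $|\xi|>0$, let $\bar f_\xi=\int f\,d\xi/|\xi|$, and put
\[
e(\xi,z)=\Sigma^{1/2}(f(z)-\bar f_\xi),\qquad A(\xi)=\int e(\xi,z)\otimes e(\xi,z)\,d\xi(z).
\]
The usual update formula for a covariance gives
\[
A(\xi+t\eps_z)=A(\xi)+\frac{t|\xi|}{t+|\xi|}\,e(\xi,z)\otimes e(\xi,z).
\]
Call $(z,t)$ \emph{bad for $\xi$} if this operator has an eigenvector that is not orthogonal to $e=e(\xi,z)$ and whose eigenvalue is also an eigenvalue of $A(\xi)$. If $v_1$ and $v_2$ are eigenvectors of $A(\xi)+s_1e\otimes e$ and $A(\xi)+s_2e\otimes e$ with the same eigenvalue, then $(s_1-s_2)\langle e,v_1\rangle\langle e,v_2\rangle=0$. So for fixed $\xi$ and $z$, only countably many $t$ are bad.

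Now take $\xi=\sum_k\Gamma_k^{-4/d}\eps_{\zeta_k}$. Its atoms form a Poisson process whose intensity is absolutely continuous in the mass. By the Mecke formula \citep[Theorem~4.1]{LP}, almost surely no atom $k$ is bad for the measure $\xi_{-k}$ obtained by deleting it.

Suppose that $A(\xi)$ has an eigenvalue $\lambda>0$ whose eigenspace $V$ has dimension at least two. Since $\lambda>0$, some $e(\xi,\zeta_k)$ is not orthogonal to $V$. This vector is a positive multiple of $e(\xi_{-k},\zeta_k)$. The space $V$ also contains a non-zero vector orthogonal to it, so $\lambda$ is an eigenvalue of $A(\xi_{-k})$. Thus atom $k$ is bad. We conclude that almost surely all positive eigenvalues are simple. Both $P$ and $\mu_*$ have support $\Omega$, so $\Sigma$ and $\Sigma_{\mu_*}$ are injective on the closed span of $f(\Omega)-f(\Omega)$. Hence $A(\xi)$ has rank greater than $d$, and $\mu_*$ has a gap.

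The law of $\mu_*$ has full support. To see this, fix $t_1>\dots>t_n>0$, points $\tilde z_1,\dots,\tilde z_n$ of $\Omega$, and a small $\eta>0$. With positive probability, $\Gamma_k/\eta$ is close to $t_k^{-d/4}$ and $\zeta_k$ is close to $\tilde z_k$ for all $k\le n$, while $\sum_{k>n}(\Gamma_k-\Gamma_n)^{-4/d}\le C$. On this event $\mu_*$ is close to the normalization of $\sum t_k\eps_{\tilde z_k}$, and such measures are dense.

Finally, choose two $(d+1)$-tuples whose images span non-parallel $d$-planes. The corresponding maps $g_\sigma$ do not differ by an orthogonal transformation. By continuity, both belong to the support of the law of $g_{\mu_*}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
By Appendix~\ref{ap:pca}, $\pi-\pi^\circ$ is negligible with probability tending to one. In cases (a) and (b), Lemma~\ref{lem:weights} thus gives the limit of $\pi$. By Skorokhod's theorem and conditioning, we can realize $\mu_*$ and samples of all sizes on one probability space so that, almost surely, the samples are eventually regular, their empirical measures tend to $P$, and $\pi^\circ\to\mu_*$. Lemmas~\ref{lem:out} and~\ref{lem:gap} now give (a) and (b). The convergence is uniform over admissible choices of neighbors, since Lemma~\ref{lem:out} holds for every sequence of such choices.

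In case (c), $JGJ\ge\delta J$ gives $Q_{ii}\le1/\delta$. Let $u$ be the function of Step~2 in Appendix~\ref{ap:pca}, so that $u(z_i)=1-\delta Q_{ii}$. Apply Lemma~\ref{lem:samp} at $z_i$ to the sample with $z_i$ removed. By \eqref{eq:nugget},
\[
(1-\delta Q_{ii})^2\le C\ell^{2\nu}Q_{ii}\le\frac{C\ell^{2\nu}}\delta\le\frac{C(\log N/N)^{2\nu/d}}{\delta}+C\big(\delta N^{2\nu/d}\big)^{-d/(2m)}\to0,
\]
uniformly in $i$. Hence $\max_i|N\pi_i^\circ-1|\to0$, and Lemma~\ref{lem:out} applies with $\mu=P$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sens}}\label{ap:sens}
\begin{proof}
Without the marks, the factorial moment calculation for \eqref{eq:pairs} is valid in every dimension. So, with probability tending to one, any fixed neighborhood of an atom of $\sigma$ contains two sample points at distance at most $\omega_NN^{-2/d}/\operatorname{Lip}(f)$. By letting the neighborhoods shrink slowly, we obtain $d+1$ such pairs that converge to the atoms of $\sigma$. We may assume that the sample is regular with separation $N^{-3}$.

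In each pair, move one point along the segment toward the other, until their distance in $\Omega$ is $N^{-\tau}$. The constant $\tau\ge4$ is chosen below. The new configuration is regular with exponent $\tau$, after a change of $c_0$ and $C_0$. By Appendix~\ref{ap:pca}, $M^+$ differs negligibly from $JX\Xi X'J$, where
\[
\Xi=S^\circ\Sigma_{\pi^\circ}=\frac1{2S^\circ}\sum_{i,j}Q_{ii}^2Q_{jj}^2\,(x_i-x_j)\otimes(x_i-x_j).
\]

There is a constant $C_2$, independent of $\tau$, such that
\[
Q_{ii}\le N^{C_2}\ \text{ outside the pairs},\qquad cN^{2\tau}\le Q_{ii}\le N^{2\tau+C_2}\ \text{ in the pairs}.
\]
The upper bounds follow from \eqref{eq:var}. Use a bump of radius $N^{-3}/4$, multiplied in the second case by an affine function of slope $N^\tau$. The lower bound holds because the minimizer $u$ in \eqref{eq:var} has Lipschitz constant at most $Ca(u)^{1/2}$ and changes by one over a distance $N^{-\tau}$.

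Take $\tau>2C_2+1$. Obtain $\Xi_0$ from $\Xi$ by deleting the terms that involve a point outside the pairs, and by replacing each moved $x_i$ with its partner. Then
\[
\|\Xi-\Xi_0\|\le CN^{1+2C_2}+CS^\circ N^{-\tau}=o(N^{4\tau}).
\]
The range $V_N$ of $\Xi_0$ is spanned by the differences of the $d+1$ partners, and it converges to the range of $\Sigma_\sigma$. The largest $Q_{ii}^2$ is at least $cS^\circ$. Keeping only the terms with this $i$ shows that $\Xi_0\ge cN^{4\tau}$ on $V_N$. Also $\langle v,\widehat\Sigma v\rangle\ge c\|v\|^2$ on $V_N$, with probability tending to one.

Thus $M^+/N$ is the sum of two symmetric matrices. The first has range $JXV_N$, and its $d$ non-zero eigenvalues are at least $cN^{4\tau}$. The second, $R$, has $\|R\|\le\|R\|_\infty=o(N^{4\tau})$. Each of the top $d$ eigenvectors, scaled so that $\|y\|^2=N$, therefore satisfies $y=JXv+Ry/\lambda$ with $v\in V_N$ and $\lambda\ge cN^{4\tau}$. Taking Euclidean norms shows that $v$ is bounded. Taking maximum norms then shows that $\|y-JXv\|_\infty\to0$. The limit points of these $d$ vectors $v$ form a $\Sigma$-orthonormal basis of the range of $\Sigma_\sigma$. Up to an orthogonal transformation, any such basis defines $g_\sigma$.
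\end{proof}

\subsection{Proof of Theorem~\ref{thm:generic}}\label{ap:generic}
\begin{proof}
For $f\in C^1(\Omega,\HH)$, let $e_N(f)$ be the infimum of $\E\min(1,\dist(Y,g_{\mu_*}))$ over all couplings of the sample and $\mu_*$. We count the distance as one if the weights are not unique, if $Y$ is not unique up to an orthogonal transformation, or if $\mu_*$ has no gap. Let $\mathcal U_n$ be the interior, in $C^1$, of
\[
\{f:e_N(f)<1/n\text{ for some }N\ge n\}.
\]

Let $\mathcal G$ be the set of Markov embeddings with constant leading coefficients. For $d\ge4$ we also require that $P$ have a gap. The gap condition is open. It is also dense, since a gap can be created by slightly stretching the top $d$ principal directions. By Lemma~\ref{lem:dense}, $\mathcal G\cap C^k$ is dense in $C^k$ for every $k\ge1$.

We claim that $\mathcal G\subset\mathcal U_n$. Let $f\in\mathcal G$. By the proof of Theorem~\ref{thm:limit}, there are $N\ge n$ and a coupling such that the following hold outside an event of probability $1/(3n)$. The sample is regular and $\mu_*$ has a gap. For every admissible choice of neighbors, the $d$-th and $(d+1)$-th smallest eigenvalues of $M$ on $\one^\perp$ are distinct, and $\dist(Y,g_{\mu_*})<1/(3n)$.

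Keep $N$ and the coupling fixed, and let $f_j\to f$ in $C^1$. On the event just described, the nearest neighbors for $f_j$ are admissible for large $j$. There are finitely many admissible choices. For each of them the weights are unique and continuous in the input near an affinely independent configuration, and the eigenvalue gap makes $Y$ continuous up to orthogonal transformations. The map $g_{\mu_*}$ is also continuous at $f$. Fatou's lemma gives $\limsup_je_N(f_j)\le2/(3n)$, which proves the claim.

It follows that $\mathcal U_n\cap C^k$ is open and dense in $C^k$ for every $k$. Since $C^\infty$ is dense in $C^k$, the set $\mathcal U_n\cap C^\infty$ is open and dense in $C^\infty$. So is the set of maps whose image lies in no affine $d$-plane. By Baire's theorem, the intersection of all these sets is a dense $G_\delta$. For $f$ in this intersection, $e_N(f)\to0$ along a subsequence. The sample becomes dense in $\Omega$, so any limit of the full sequence must agree in law with $g_{\mu_*}$, up to orthogonal transformations. For $d\ge4$ this is $g_P$, and for $d\in\{2,3\}$ it is not deterministic, by Lemma~\ref{lem:gap}.
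\end{proof}

\begin{thebibliography}{99}

\bibitem[Brenner and Scott(2008)]{BS} S.~C. Brenner and L.~R. Scott. \emph{The Mathematical Theory of Finite Element Methods}. Springer, third edition, 2008.

\bibitem[Dubrule(1983)]{Dubrule} O.~Dubrule. Cross validation of kriging in a unique neighborhood. \emph{Mathematical Geology}, 15, 1983.

\bibitem[Fuselier et~al.(2013)]{FHNWW} E.~Fuselier, T.~Hangelbroek, F.~J. Narcowich, J.~D. Ward and G.~B. Wright. Localized bases for kernel spaces on the unit sphere. \emph{SIAM J. Numer. Anal.}, 51, 2013. arXiv:1205.3255.

\bibitem[Goldberg and Ritov(2008)]{GR} Y.~Goldberg and Y.~Ritov. LLE with low-dimensional neighborhood representation. arXiv:0808.0780, 2008.

\bibitem[Ham et~al.(2004)]{Ham} J.~Ham, D.~D. Lee, S.~Mika and B.~Sch\"olkopf. A kernel view of the dimensionality reduction of manifolds. In \emph{Proc. ICML}, 2004.

\bibitem[Hangelbroek et~al.(2010)]{HNW} T.~Hangelbroek, F.~J. Narcowich and J.~D. Ward. Kernel approximation on manifolds I: bounding the Lebesgue constant. \emph{SIAM J. Math. Anal.}, 42, 2010.

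\bibitem[Last and Penrose(2017)]{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem[Lawrence(2012)]{Lawrence} N.~D. Lawrence. A unifying probabilistic perspective for spectral dimensionality reduction: insights and new models. \emph{J. Mach. Learn. Res.}, 13, 2012. arXiv:1010.4830.

\bibitem[Lin(2021)]{Lin} L.~Lin. Avoiding unwanted results in locally linear embedding: a new understanding of regularization. arXiv:2108.12680, 2021.

\bibitem[Lyons(2025)]{Lyons} A.~Lyons. Towards spectral convergence of locally linear embedding on manifolds with boundary. arXiv:2501.09572, 2025.

\bibitem[Malik et~al.(2018)]{Malik} J.~Malik, C.~Shen, H.-T. Wu and N.~Wu. Connecting dots: from local covariance to empirical intrinsic geometry and locally linear embedding. arXiv:1804.02811, 2018.

\bibitem[Matveev(1992)]{Matveev} O.~V. Matveev. Spline interpolation of functions of several variables and bases in Sobolev spaces. \emph{Trudy Mat. Inst. Steklov}, 198, 1992.

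\bibitem[Narcowich et~al.(2005)]{NWW} F.~J. Narcowich, J.~D. Ward and H.~Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. \emph{Math. Comp.}, 74, 2005.

\bibitem[Penrose and Yukich(2003)]{PY} M.~D. Penrose and J.~E. Yukich. Weak laws of large numbers in geometric probability. \emph{Ann. Appl. Probab.}, 13, 2003.

\bibitem[Pitt(1971)]{Pitt} L.~D. Pitt. A Markov property for Gaussian processes with a multidimensional parameter. \emph{Arch. Rational Mech. Anal.}, 43, 1971.

\bibitem[Resnick(1987)]{Resnick} S.~I. Resnick. \emph{Extreme Values, Regular Variation, and Point Processes}. Springer, 1987.

\bibitem[Roweis and Saul(2000)]{LLE} S.~T. Roweis and L.~K. Saul. Nonlinear dimensionality reduction by locally linear embedding. \emph{Science}, 290, 2000.

\bibitem[Silverman and Brown(1978)]{SB} B.~Silverman and T.~Brown. Short distances, flat triangles and Poisson limits. \emph{J. Appl. Probab.}, 15, 1978.

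\bibitem[Simon(1994)]{Simon} B.~Simon. Cyclic vectors in the Anderson model. \emph{Rev. Math. Phys.}, 6, 1994.

\bibitem[Ting et~al.(2010)]{THJ} D.~Ting, L.~Huang and M.~I. Jordan. An analysis of the convergence of graph Laplacians. In \emph{Proc. ICML}, 2010. arXiv:1101.5435.

\bibitem[Ting and Jordan(2018)]{TJ} D.~Ting and M.~I. Jordan. On nonlinear dimensionality reduction, linear smoothing and autoencoding. arXiv:1803.02432, 2018.

\bibitem[Wu and Hu(2006)]{WuHu} F.~C. Wu and Z.~Y. Hu. The LLE and a linear mapping. \emph{Pattern Recognition}, 39, 2006.

\bibitem[Wu and Wu(2018)]{WW18} H.-T. Wu and N.~Wu. Think globally, fit locally under the manifold setup: asymptotic analysis of locally linear embedding. \emph{Ann. Statist.}, 46, 2018.

\bibitem[Wu and Wu(2023)]{WW23} H.-T. Wu and N.~Wu. When locally linear embedding hits boundary. \emph{J. Mach. Learn. Res.}, 24, 2023.

\end{thebibliography}

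\end{document}
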